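# Blockwise Isotropy in Quantum Neural Networks: A Short Proof of the EQNTK Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network (QNN) can prepare a ground state only if its training converges. Wang et al. (2023) introduced the effective quantum neural tangent kernel (EQNTK) and stated that the training error of a deep symmetric ansatz decays as $e^{-\gamma t}$, at a rate fixed by the dimension of an invariant subspace. Their derivation uses fourth-order Haar integrals and treats the trained circuit as random. We give a short proof with explicit error terms. It needs one second-moment identity, the triangle inequality and Taylor's formula. The main step is that a circuit is at least as isotropic as its average short block, and short blocks hardly change during training. Read uniformly in time and in the Hamiltonian, the original statement is false. We show that the two terms in our error bound that do not vanish with depth are necessary, and we give the law that holds at later times.

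## 1 Introduction

Ground state preparation (GSP) is a basic task in many-body physics and combinatorial optimization. A QNN approaches it by tuning the angles of a circuit until the output state has low energy. Random deep circuits have small gradients (McClean et al., 2018), but circuits with enough parameters have benign landscapes (Larocca et al., 2021). Symmetry helps in both respects, because it confines the state to a smaller subspace.

The main theorem of Wang et al. (2023, Theorem 2) quantifies this benefit. Following Liu et al. (2023), its proof computes the mean and variance of the kernel by Haar integration, and then replaces the kernel by its mean at every iteration. The mean comes from computer algebra, and the variance from a cited fourth-order calculation. The replacement is assumed: the iterates depend on the initial circuit and need not be Haar distributed.

Here we study the generators of the circuit instead of the moments of the kernel. Pulled back to the input, the generators form a family of vectors. When this family is isotropic, the kernel is a fixed multiple of the energy variance. The deviation from isotropy is **subadditive under concatenation of circuits**. It is therefore enough to control short blocks at initialization, which takes only second moments.

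**Contributions.**

1. We prove the EQNTK theorem with explicit errors, for the original ansatz and for discrete gradient descent (Theorem 1). A 2-design suffices in place of a 4-design. Table 1 compares the methods.
2. In the random-gate model behind the original variance calculation, conditioning on the total unitary gives a version with no depth requirement in terms of the dimension (Theorem 2).
3. We show that the unrestricted statement is false (Proposition 1), and that exponential decay down to a prescribed accuracy survives (Corollary 1).

| | Wang et al. (2023) | You et al. (2022; 2023) | Wang & Liu (2026) | **Theorem 1** |
|---|---|---|---|---|
| Circuit | 4-design | Haar gates between rotations | single-qubit signal processing | 2-design |
| Optimizer | gradient descent | gradient flow | gradient flow | gradient descent |
| Control of the kernel during training | assumed | chaining | summation by parts | triangle inequality |

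*Table 1: A comparison of arguments for the dynamics of deep QNNs.*

## 2 Isotropy determines the convergence of QNNs

We fix notation and recall the original statement in Sec. 2.1. The main results are in Sec. 2.2.

### 2.1 Problem setup

**Quantum neural networks.** Let $H$ have ground state $|\psi^*\rangle$ and ground energy $E_0$. The ansatz has $N=LK$ parameters:
$$U(\theta)=U_L\cdots U_1,\qquad U_\ell=e^{-i\theta_{\ell K}G_K}\cdots e^{-i\theta_{\ell1}G_1}.$$
The generators are normalized by $\|G_k\|\le1$, as Pauli strings are. Write $\langle B\rangle$ and $\operatorname{Var}_\psi B$ for the mean and variance of an observable in the state $|\psi\rangle=U(\theta)|\psi_0\rangle$.

The error is $\varepsilon=\langle H\rangle-E_0$ and the kernel is $Q=|\nabla\varepsilon|^2$. Gradient descent on $\varepsilon^2/2$ reads
$$\theta^{(t+1)}=\theta^{(t)}-\eta\,\varepsilon_t\nabla\varepsilon_t ,$$
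where a subscript $t$ means evaluation at $\theta^{(t)}$. The layers are initialized independently from a common distribution.

**Symmetric ansätze.** Let $V^*$ be a subspace that contains $|\psi_0\rangle$ and $|\psi^*\rangle$ and is preserved by the generators. Its dimension $d=d_{\rm eff}\ge2$ is the effective dimension. The state never leaves $V^*$, so $\varepsilon$ is unchanged if we restrict the generators to $V^*$ and replace $H$ by its compression $H^*$. From now on all matrices act on $V^*$.

Let $B^\circ$ be the traceless part of $B$, and put $H^\circ=(H^*)^\circ$. Let $h=\lambda_{\max}(H^*)-E_0$, so that $0\le\varepsilon\le h$. Define
$$D=d^2-1,\qquad g_k=\operatorname{Tr}[(G_k^\circ)^2]\le d,\qquad g=\sum_{k=1}^K g_k,\qquad \kappa=\frac{2Lg}{D},\qquad \nu=\eta Nh^2,$$
$$v(\theta)=\operatorname{Var}_\psi H^*,\qquad \bar v=\frac{\operatorname{Tr}[(H^\circ)^2]}{d+1},\qquad \chi=\frac{\sqrt{\operatorname{Tr}[(H^\circ)^4]}}{\operatorname{Tr}[(H^\circ)^2]}.$$
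We assume $g,h>0$, since otherwise $Q\equiv0$. Note that $d^{-1/2}\le\chi\le h/\sqrt{d\bar v}$. All constants in $O(\cdot)$ are absolute.

**Convergence of QNNs.** The Haar average $\bar Q_S$ of the kernel is defined term by term. In $(\partial_j\varepsilon)^2$, the parts of the circuit before and after gate $j$ are replaced by independent Haar unitaries on $V^*$. Put $\gamma=\eta\bar Q_S$. A random unitary is a *$k$-design* if it matches the Haar measure up to the $k$-th moment.

**Claim** (Wang et al., 2023, Theorem 2). *If $U(\theta)$ is a 4-design on $V^*$, $LK\gg1$ and $\eta\ll1$, then*
$$\varepsilon_t\approx(1-\eta\bar Q_S)^t\varepsilon_0\approx e^{-\gamma t}\varepsilon_0,\qquad \bar Q_S=O\big(LK\operatorname{Tr}[(H^*)^2]/d^2\big).\tag{1}$$

The symbol $\approx$ is not defined there. We measure the relative error in the exponent.

**Definition 1** (Accuracy). The law (1) holds at time $t$ with accuracy $\xi$ if both $\varepsilon_t$ and $(1-\gamma)^t\varepsilon_0$ have the form $\varepsilon_0\exp(-(1+O(\xi))\gamma t)$.

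### 2.2 The effective kernel along training

Let $\mathfrak h$ be the real $D$-dimensional space of traceless Hermitian matrices, with inner product $(A,B)=\operatorname{Tr}AB$ and norm $\|\cdot\|_2$. A unitary $W$ gives an orthogonal map $O_W:A\mapsto W^\dagger AW$. For Haar $W$ and any symmetric operator $X$ on $\mathfrak h$,
$$\mathbb E\,O_WXO_W^\top=\frac{\operatorname{Tr}X}{D}\,I.\tag{2}$$
This is Schur's lemma: the left side is symmetric and commutes with the adjoint representation, which is irreducible. Only second moments appear, so (2) holds for every 2-design.

**Definition 2** (Mixing time). Let $\mathcal TX=\mathbb E\,O_{U_1}XO_{U_1}^\top$ act on traceless symmetric operators on $\mathfrak h$, equipped with the Frobenius norm $\|\cdot\|_F$. The mixing time is $\tau=\sum_{r\ge0}\|\mathcal T^r\|\ge1$.

The mixing time does not depend on $L$. **The hypothesis of the Claim implies $\tau\le D^2$.** Indeed, if $U$ is a 2-design, then $\mathcal T^L=0$ by (2). So $\mathcal T$ is a nilpotent contraction on a space of dimension at most $D^2$, and $\mathcal T^{D^2}=0$. The mixing time is also finite for controllable ansätze with uniform angles (Appendix D).

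The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose $\tau<\infty$. Let $\delta,p\in(0,\frac12]$, $T\ge1$ and $m=\lceil12\tau D^2/(p\delta)^2\rceil$. Assume*
$$L\ge m,\qquad \eta h^2\le\delta\,\min\Big\{\frac1{LK},\ \frac1{16DKmT}\Big\}.\tag{3}$$

*(a) The Haar average is*
$$\bar Q_S=\kappa\bar v=\frac{2Lg\operatorname{Tr}[(H^\circ)^2]}{(d^2-1)(d+1)}\le\frac{2LK\operatorname{Tr}[(H^*)^2]}{d^2}.$$

*(b) With probability at least $1-p$, for all $t\le T$ we have $|Q_t-\kappa v_t|\le\delta\kappa v_t$ and*
$$\varepsilon_t=\varepsilon_0\exp\Big(-(1+O(\delta))\,\gamma\sum_{s<t}\frac{v_s}{\bar v}\Big).\tag{4}$$

*(c) With probability at least $1-2p$, the law (1) holds at every $t\le\min\{T,\bar v/(\gamma h^2)\}$ with accuracy*
$$\xi=\delta+\frac{\chi}{p}+\frac{\gamma t\,h^2}{\bar v}.$$

The conditions (3) quantify $LK\gg1$ and $\eta\ll1$. For a fixed instance, the condition $\eta LKh^2\le\delta$ says that $\gamma$ is small, which the second approximation in (1) already requires. With $\eta=\delta/(LKh^2)$, the rate $\gamma$ is independent of $L$ and every $T\le L/(16Dm)$ is allowed. Thus (4) covers any prescribed value of $\gamma T$, and the depth needed depends polynomially on $d$ and $\tau$.

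**Remark.** The original proof uses more than its stated hypothesis, since it averages separately over pieces of the circuit. This is legitimate when independent random gates separate the rotations, as in the random ansatz of Liu et al. (2023). In that model the depth requirement can be dropped, at the price of a shorter time window. Put
$$N_*=Lg^2\Big/\sum_kg_k^2\ \ge L.$$
This equals $LK$ when the $g_k$ are equal, and the original proof takes them all to be about $d$. The next theorem is proved in Appendix B.

**Theorem 2.** *Insert independent untrained 4-designs on $V^*$ before, between and after the rotations, and fix any $\theta^{(0)}$. Then $\mathbb EQ_0=\bar Q_S$ and*
$$\frac{\operatorname{Var}Q_0}{\bar Q_S^2}=\frac{\operatorname{Var}v_0}{\bar v^2}+O\Big(\frac1{N_*}\Big).\tag{5}$$
*For any $p\in(0,1)$, with probability at least $1-p$, the law (1) holds at every $t\le1/(4\nu)$ with accuracy $(N_*^{-1/2}+\chi)/p+\nu t$.*

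The last term of (5) gives the relative fluctuation $1/\sqrt{LK}$ of the original proof. The first term on the right is missing there, and it does not decrease with depth.

## 3 Limits of the constant-rate law

We do not prove (1) for all times and all Hamiltonians, because that statement is false. Neither $\chi$ nor the time-dependent term can be dropped from Theorem 1(c). The proofs for this section are in Appendix C.

**Proposition 1.**

*(i) If $\nu\le1/12$ and $\varepsilon_0>0$, then $\varepsilon_t\ge(\varepsilon_0^{-1}+12\eta Nht)^{-1}$ for all $t$, for every instance and initialization.*

*(ii) If $H^*=I-|\psi^*\rangle\langle\psi^*|$ and $U$ is a 4-design, then $\operatorname{Var}v_0\ge\bar v^2/5$ for all $d$. So by (4) or (5), the initial rate does not concentrate as the depth grows.*

*(iii) Let $H^*$ be a projector of rank $d/4$. In Theorem 1, let $d\to\infty$ and $\delta,p\to0$ with $\gamma T$ bounded. Then $\chi\to0$, but with probability tending to one,*
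$$\varepsilon_t\ge(\tfrac12-o(1))\,\varepsilon_0e^{-7\gamma t/12}\qquad(t\le T).$$
*Once $\gamma t\ge2$, this exceeds $\varepsilon_0e^{-\gamma t}$ by a factor bounded away from one.*

Wang et al. use (1) to conclude that training approaches the ground energy in a time of order $1/\gamma$. This conclusion survives, with a constant that depends on the target accuracy and on the initial value of the overlap $F=|\langle\psi^*|\psi\rangle|^2$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-p$. For every $a>0$ with $\delta h\le F_0a$ and every $t\le T$,*
$$\varepsilon_t\le\max\Big\{a,\ \varepsilon_0\exp\Big(-\frac{F_0a^2}{4\bar v}\,\gamma t\Big)\Big\}.$$

## 4 Related work

Earlier work falls into two groups, according to whether the kernel is held fixed.

**Frozen kernels.** Liu et al. (2023) derived the mean kernel and the law (1) on the full Hilbert space. Wang et al. (2023) transferred the calculation to an invariant subspace, using a reduction of You et al. (2022). The formula in Theorem 1(a) is due to these kernel calculations.

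**Evolving kernels.** You et al. (2022) introduced an operator equivalent to our $S$ in Appendix A, and controlled it by Dudley's inequality for circuits with Haar gates between rotations. They also proved robust convergence to the ground state for the linear loss, of which Corollary 1 is an analogue. Senge (2026) announces a smaller parameter threshold for their model. We have not checked that claim and do not try to optimize thresholds.

You et al. (2023, Lemma 4.1) split the kernel into a commutator norm and a perturbation, and our Lemma 1 reproves this identity. Their Theorem 3.2 is the gradient-flow version of Proposition 1(i) for Pauli measurements. Zhang et al. (2024) also found the $1/t$ decay when the target is the ground energy.

The closest argument is that of Wang & Liu (2026), for single-qubit quantum signal processing. They obtain isotropy at initialization from the decay of correlations, and note that the kernel still fluctuates. They also use the fact that a common rotation preserves the size of the anisotropy. Our proof shares these ingredients. To pass from initialization to training, they follow the rotating axes along the flow, sum by parts, and bound the total motion of the angles. We replace that step by the triangle inequality over blocks, a standard device for subadditive quantities. The cost is an error of order $L^{-1/3}$ at fixed $\gamma T$, where they obtain $L^{-1/2}$.

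## 5 Conclusions

The EQNTK theorem follows from the isotropy of short blocks of the circuit. Isotropy makes the kernel proportional to the energy variance, and subadditivity carries it through training. Within the horizon of Theorem 1, the constant-rate law is accurate exactly when the time average of the energy variance is close to its Haar value. The depth required in Theorem 1 is a polynomial of high degree in $d_{\rm eff}$, and we leave the optimal degree open.

## References

- A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.
- M. Larocca, N. Ju, D. García-Martín, P. J. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. arXiv:2109.11676, 2021.
- J. Liu, K. Najafi, K. Sharma, F. Tacchino, L. Jiang, A. Mezzacapo. Analytic theory for the dynamics of wide quantum neural networks. *Phys. Rev. Lett.* 130, 150601, 2023.
- J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, H. Neven. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9, 4812, 2018.
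- M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. arXiv:2309.09342, 2023.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Sec. 10.30.68, 2026.
- J. Wang, J. Liu. Representation learning with quantum signal processing. arXiv:2608.28828, 2026.
- X. Wang, J. Liu, T. Liu, Y. Luo, Y. Du, D. Tao. Symmetric pruning in quantum neural networks. *ICLR*, 2023. arXiv:2208.14057.
- X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.
- X. You, S. Chakrabarti, B. Chen, X. Wu. Analyzing convergence in quantum neural networks: deviations from neural tangent kernels. *ICML*, 2023. arXiv:2303.14844.
- B. Zhang, J. Liu, X.-C. Wu, L. Jiang, Q. Zhuang. Dynamical transition in controllable quantum neural networks with large depth. *Nat. Commun.* 15, 9354, 2024.

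## Appendix A: Proof of Theorem 1

Number the gates $j=1,\dots,N$ in the order in which they act, and index $G_j$ and $g_j$ accordingly. Let $V_j$ be the circuit up to and including gate $j$, and let $\rho=|\psi_0\rangle\langle\psi_0|$. Write $|A)(A|$ for the map $B\mapsto(A,B)A$ on $\mathfrak h$. Define
$$A_j=V_j^\dagger G_j^\circ V_j,\qquad X_j=|A_j)(A_j|-\frac{g_j}{D}I,\qquad S=\sum_jX_j,\qquad \omega=\frac{D\,\|S\|_F}{Lg}.$$
Each $X_j$ is traceless and symmetric, with $\|X_j\|_F\le g_j$. We call $\omega(\theta)$ the *anisotropy* of the circuit.

The proof uses three lemmas, which are proved in the subsections below.

**Lemma 1.** *For Hermitian $B$, put $M_B=i[U^\dagger BU,\rho]$. Then $\partial_j\langle B\rangle=(A_j,M_B)$ and $\|M_B\|_2^2=2\operatorname{Var}_\psi B$. Moreover,*
$$\big|\,|\nabla\langle B\rangle|^2-\kappa\operatorname{Var}_\psi B\,\big|\le\omega\,\kappa\operatorname{Var}_\psi B.$$

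**Lemma 2.** *Let $1\le m\le L$. With probability at least $1-p$, for all $\theta$ simultaneously,*
$$\omega(\theta)\le\frac Dp\sqrt{\frac{3\tau}m}+8DKm\,|\theta-\theta^{(0)}|_\infty .$$

**Lemma 3.** *We have $|\partial_j\varepsilon|\le h$ and $\|\nabla^2\varepsilon\|\le2Nh$. Each step satisfies $\varepsilon_{t+1}=\varepsilon_t(1-(1+r_t)\eta Q_t)$ with $|r_t|\le\nu$. If $\nu\le\frac12$, then*
$$\varepsilon_t=\varepsilon_0\exp\Big(-(1+O(\nu))\,\eta\sum_{s<t}Q_s\Big).$$

*Proof of Theorem 1.* **(a)** For $B\in\mathfrak h$ we have $\langle B\rangle=(\rho^\circ,O_UB)$, and $\|\rho^\circ\|_2^2=1-1/d$. For Haar $U$, (2) therefore gives
$$\mathbb E\langle B\rangle^2=\frac{\|B\|_2^2}{d(d+1)}.\tag{6}$$
Since $\mathbb E\langle(H^\circ)^2\rangle=\|H^\circ\|_2^2/d$, it follows that $\mathbb Ev=\bar v$.

In the $j$-th term of $\bar Q_S$, the unitaries $V_j$ and $U$ are independent and Haar. By Lemma 1 and (2), the average over $V_j$ is $2g_jv/D$. Averaging over $U$ and summing gives $\bar Q_S=\kappa\bar v$. The upper bound follows from $g\le Kd$ and $(d^2-1)(d+1)\ge d^3$. The same estimates and $\|H^\circ\|_2^2\le dh^2$ give $\gamma\le\nu$.

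**(b)** By Lemma 3, each angle moves by at most $\eta h^2$ per step. The iterates up to time $T$ thus lie in the cube
$$\mathcal C=\{\theta:|\theta-\theta^{(0)}|_\infty\le\eta Th^2\}.$$
By the choice of $m$ and (3), both terms in Lemma 2 are at most $\delta/2$ on $\mathcal C$. So with probability at least $1-p$, we have $\omega\le\delta$ on all of $\mathcal C$. Lemma 1 then gives $|Q_t-\kappa v_t|\le\delta\kappa v_t$. Lemma 3 gives (4), because $\nu\le\delta$ and $\eta\kappa=\gamma/\bar v$.

**(c)** We show that $v$ starts near $\bar v$ and moves slowly.

The norms $\|\mathcal T^r\|$ are nonincreasing, so $\|\mathcal T^L\|\le\tau/L\le d^{-2}$. At initialization, (6) holds up to an error $\|\mathcal T^L\|\,\|B\|_2^2$, and hence $\mathbb E\langle B\rangle^2\le2\|B\|_2^2/d^2$. Apply this to the two random terms in
$$v_0-\bar v=\big\langle((H^\circ)^2)^\circ\big\rangle-\langle H^\circ\rangle^2+\frac{\|H^\circ\|_2^2}{d(d+1)}.$$
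Using $\chi\ge d^{-1/2}$, we get
$$\mathbb E|v_0-\bar v|\le\Big(\sqrt2\,\chi+\frac3d\Big)\frac{\|H^\circ\|_2^2}{d}\le6\chi\bar v.\tag{7}$$
By Markov's inequality, $v_0=(1+O(\chi/p))\bar v$ with probability at least $1-p$.

At any point, $\nabla v=\nabla\langle B\rangle$ for $B=(H^*-c)^2$, with $c$ held at the current value of $\langle H^*\rangle$. Also $\operatorname{Var}_\psi B\le\langle B^2\rangle\le h^2v$. On the event in (b), Lemma 1 gives $|\nabla v|\le h\sqrt{2\kappa v}$ on $\mathcal C$, so $\sqrt v$ is $h\sqrt{\kappa/2}$-Lipschitz there. Step $s$ has length $\eta\varepsilon_s\sqrt{Q_s}\le\eta h\sqrt{2\kappa v_s}$. Hence
$$|\sqrt{v_{s+1}}-\sqrt{v_s}|\le\frac{\gamma h^2}{\bar v}\sqrt{v_s}.$$
For $t$ in the stated range and $s\le t$, this gives $v_s=(1+O(\gamma th^2/\bar v))v_0$. Substitute both estimates into (4). Finally, $(1-\gamma)^t=\exp(-(1+O(\delta))\gamma t)$ because $\gamma\le\nu\le\delta$. ∎

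### A.1 Proof of Lemma 1

We have $\partial_jU=-iUV_j^\dagger G_jV_j$, so $\partial_j\langle B\rangle=\operatorname{Tr}(V_j^\dagger G_jV_jM_B)$. This equals $(A_j,M_B)$ because $M_B$ is traceless. Since $\rho$ is a rank-one projector, $\operatorname{Tr}M_B^2=2\langle B^2\rangle-2\langle B\rangle^2$.

Finally, $\sum_j|A_j)(A_j|=\frac\kappa2I+S$, so
$$|\nabla\langle B\rangle|^2=\tfrac\kappa2\|M_B\|_2^2+(M_B,SM_B).$$
The operator norm of $S$ is at most $\|S\|_F=\frac\kappa2\omega$. ∎

### A.2 Proof of Lemma 2

Cut the circuit into consecutive blocks, where block $b$ has $n_b$ layers and $m\le n_b<2m$. Let $S_b$ be the operator $S$ of block $b$ regarded as a circuit on its own. If $W_b$ is the product of all earlier blocks, then $S=\sum_bO_{W_b}S_bO_{W_b}^\top$. Orthogonal conjugation preserves the Frobenius norm, so for every $\theta$,
$$\|S(\theta)\|_F\le\sum_b\|S_b(\theta)\|_F.\tag{8}$$
The unitaries $W_b$, which can change substantially during training, do not appear on the right. In the next two paragraphs, $V_j$, $A_j$ and $X_j$ are computed inside one block.

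*A block is nearly isotropic at initialization.* Two gates in the same layer satisfy $|\operatorname{Tr}X_iX_j|\le g_ig_j$. If they lie in different layers with $r$ layers strictly between them, average over those $r$ layers first. By independence this applies $\mathcal T^r$, so $|\mathbb E\operatorname{Tr}X_iX_j|\le g_ig_j\|\mathcal T^r\|$. Summing over all pairs gives $\mathbb E\|S_b(\theta^{(0)})\|_F^2\le n_bg^2(1+2\tau)$. Therefore
$$\mathbb E\|S_b(\theta^{(0)})\|_F\le n_b\,g\sqrt{3\tau/m}.$$

*A block changes little.* Let $u=|\theta-\theta^{(0)}|_\infty$. A block has at most $2mK$ gates, so each $V_j$ changes by at most $2mKu$ in operator norm. Then $A_j$ changes by at most $4mKu\sqrt{g_j}$ in $\|\cdot\|_2$, and $X_j$ by at most $8mKu\,g_j$ in $\|\cdot\|_F$. Hence
$$\|S_b(\theta)-S_b(\theta^{(0)})\|_F\le8mKu\,n_bg.$$

By Markov's inequality, $\sum_b\|S_b(\theta^{(0)})\|_F\le Lg\sqrt{3\tau/m}/p$ with probability at least $1-p$. Insert both bounds into (8) and multiply by $D/(Lg)$. ∎

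### A.3 Proof of Lemma 3

Shift $H^*$ by a scalar so that its norm is $h/2$. This does not affect derivatives of $\varepsilon$. All partial derivatives of $|\psi\rangle$ have norm at most one, so the product rule gives $|\partial_j\varepsilon|\le h$ and $|\partial_i\partial_j\varepsilon|\le2h$. Thus $\|\nabla^2\varepsilon\|\le2Nh$, and Taylor's formula gives
$$|\varepsilon_{t+1}-\varepsilon_t+\eta\varepsilon_tQ_t|\le Nh\,\eta^2\varepsilon_t^2Q_t\le\nu\,\eta\varepsilon_tQ_t.$$
Also $\eta Q_t\le\nu$. If $\nu\le\frac12$, then $y=(1+r_t)\eta Q_t$ lies in $[0,3\nu/2]\subseteq[0,3/4]$. So $-\log(1-y)=(1+O(\nu))\eta Q_t$. Multiplying over the steps completes the proof. ∎

## Appendix B: Proof of Theorem 2

Lemmas 1 and 3 and their proofs are unaffected by inserting untrained gates. The first two joint moments of $Q_0$ and $v_0$ involve at most fourth moments of each inserted gate. To compute them we may take these gates to be Haar. Then $V_1,\dots,V_N,U$ are independent Haar unitaries.

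Condition on $U$, which fixes $M=M_{H^*}$. The terms of $Q_0=\sum_j(A_j,M)^2$ are now independent, and (2) gives $\mathbb E[Q_0\mid U]=\kappa v_0$. In particular, $\mathbb EQ_0=\bar Q_S$.

The matrix $M$ is traceless and has rank at most two, so its nonzero eigenvalues are $\pm\sqrt{v_0}$. Thus $(A_j,M)$ is $\sqrt{v_0}$ times a difference of two variables, each distributed as $\langle\phi|G_j^\circ|\phi\rangle$ for a uniform unit vector $\phi$. We use the standard identity (see Harrow, 2013)
$$\mathbb E(|\phi\rangle\langle\phi|)^{\otimes4}=\frac{\sum_{\pi}\pi}{d(d+1)(d+2)(d+3)},$$
where $\pi$ runs over the permutations of the four tensor factors. As $G_j^\circ$ is traceless, only the nine permutations without fixed points contribute to the fourth moment, and each gives a trace of at most $g_j^2$. By Minkowski's inequality,
$$\operatorname{Var}(Q_0\mid U)\le\sum_j16v_0^2\cdot\frac{9g_j^2}{d^4}\le\frac{36\,\kappa^2v_0^2}{N_*}.$$
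By (6), $\mathbb Ev_0^2\le\mathbb E\langle(H^\circ)^2\rangle^2=O(\bar v^2)$. Hence $\mathbb E(Q_0-\kappa v_0)^2=O(\bar Q_S^2/N_*)$, and the law of total variance gives (5).

Return to the given 4-designs. The bound (7) holds because $U$ is a 2-design. By Markov's inequality, with probability at least $1-p$,
$$Q_0=\big(1+O((N_*^{-1/2}+\chi)/p)\big)\,\bar Q_S .$$
The Hessian bound in Lemma 3 gives $|\nabla\varepsilon_{s+1}-\nabla\varepsilon_s|\le2\nu|\nabla\varepsilon_s|$. So $Q_s=(1+O(\nu t))Q_0$ for $s\le t\le1/(4\nu)$. Lemma 3 and $\gamma\le\nu$ finish the proof. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (i) We have $\partial_j\varepsilon=2\operatorname{Re}\langle\partial_j\psi|(H^*-\langle H^*\rangle)|\psi\rangle$, so $Q\le4Nv$. Also $v\le\langle(H^*-E_0)^2\rangle\le h\varepsilon$. Lemma 3 gives $\varepsilon_{t+1}\ge\varepsilon_t(1-6\eta Nh\varepsilon_t)$, where $6\eta Nh\varepsilon_t\le\frac12$. Hence $1/\varepsilon_{t+1}\le1/\varepsilon_t+12\eta Nh$.

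(ii) Here $v=F(1-F)$, and the first four moments of $F_0$ are those of the $\mathrm{Beta}(1,d-1)$ law. Therefore
$$\frac{\mathbb Ev_0^2}{\bar v^2}=\frac{2d^2(d+1)}{(d-1)(d+2)(d+3)}\ge\frac65.$$
The inequality is equivalent to $(d-2)(d-3)(2d+3)\ge0$, which holds for all integers $d\ge2$.

(iii) Here $h=1$, $v=\varepsilon(1-\varepsilon)$ and $\bar v\to3/16$, so $\chi\to0$. The second-moment bound used for (7) gives $\varepsilon_0\to1/4$ in probability. The claim is thus immediate while $\varepsilon_t>1/8$.

By Lemma 3, the error is nonincreasing, and its first value not exceeding $1/8$ is at least $(1-O(\nu))/8$. From then on $v_t\le7/64$, so Theorem 1(b) gives $\eta Q_t\le(7/12+o(1))\gamma$. Apply Lemma 3 from that time onward. ∎

*Proof of Corollary 1.* Work on the event that $\omega\le\delta$ on $\mathcal C$. The observable $B=|\psi^*\rangle\langle\psi^*|$ has mean $F$, variance at most $1/4$, and covariance $-F\varepsilon$ with $H^*$. Polarizing the identities in Appendix A.1 and using $v\le h^2/4$ gives
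$$-\nabla F\cdot\nabla\varepsilon\ge\kappa(F\varepsilon-\delta h/4).$$
As in Lemma 3, $\|\nabla^2F\|\le2N$. Since $Q_t\le\kappa h^2/2$ and $\nu\le\delta$, Taylor's formula yields
$$F_{t+1}-F_t\ge\eta\varepsilon_t\kappa\,(F_t\varepsilon_t-\delta h/4)-N\eta^2\varepsilon_t^2Q_t\ge\eta\varepsilon_t\kappa\,(F_t\varepsilon_t-\delta h).$$
By induction, $F_t\ge F_0$ for as long as $\varepsilon_t\ge a$.

The ground state alone contributes $F\varepsilon^2$ to the variance $v$. So during this period $Q_t\ge\kappa F_0a^2/2$. Lemma 3 gives $\varepsilon_{t+1}\le\varepsilon_te^{-\eta Q_t/2}$ at every step, which proves the bound. ∎

## Appendix D: Controllable ansätze have finite mixing time

Suppose that the $iG_k^\circ$ generate $\mathfrak{su}(d)$, and that the support of the law of one layer's angles contains a neighborhood of zero. We recall the standard reason why $\tau<\infty$ (compare Ragone et al., 2023).

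Let $\mathcal TX=\lambda X$ with $|\lambda|=1$ and $X\neq0$ in the complexified space. The map $\mathcal T$ is an average of isometries. Strict convexity and continuity force $O_{U_1}XO_{U_1}^\top=\lambda X$ throughout the support. Setting all angles to zero gives $\lambda=1$.

Varying one angle at a time then shows that $X$ is invariant under all of $SU(d)$. Applying (2) to its real and imaginary parts gives $X=0$, a contradiction. So $\mathcal T$ has spectral radius less than one, and $\tau<\infty$. ∎
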